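# DISTRIBUTION-FREE DECOMPOUNDING: MINIMAX RISK FOR BOUNDED TEST CLASSES AND THE THRESHOLD $c\Delta=\log 2$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A compound Poisson process in $\mathbb R^d$, with intensity $c$ and arbitrary jump law, is sampled with step $\Delta$ until $n$ nonzero increments have been seen. The loss is the largest error over a countable, uniformly bounded class of test functions. For directly observed jumps, the empirical measure is minimax, up to a constant, for all these losses at once. We first prove that each loss has the same minimax risk for the increments as for the jumps, up to factors depending only on a known upper bound on $c\Delta$. We then prove that, for fixed and known $c\Delta$, a single estimator achieves this for all losses if and only if $c\Delta<\log2$. The unavoidable factor is of order $\log\log n$ at the threshold and grows polynomially in $n$ above it. Thus the condition under which convolution power estimators are built is a barrier for all estimators.

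**Keywords.** Compound Poisson process. Convolution powers. Minimax risk. Rademacher complexity. Wiener–Hopf factorization.

**AMS Classification.** 62G05 - 60G51 - 62C20.

## 1. Introduction

Compound Poisson processes are a basic model for claims and arrivals that are recorded only as totals. Let

$$X_t=\sum_{j=1}^{\Pi_t}\xi_j,\qquad t\ge0,$$

where $(\Pi_t)$ is a Poisson process with intensity $c>0$, independent of the i.i.d. jumps $\xi_j$. The jump law $F$ belongs to the set $\mathcal P$ of all probability measures on $\mathbb R^d\setminus\{0\}$. The path is read at times $\Delta,2\Delta,\dots$. We observe the first $n$ nonzero increments $Z_1,\dots,Z_n$ and their ranks $S_1<\dots<S_n$. The decompounding problem is to estimate $F$.

Put $\lambda=c\Delta$ and let $G$ be the law of $Z_1$. If $F$ has a density and $\lambda<\log2$, then

$$F=\sum_{m\ge1}\frac{(-1)^{m+1}}{m}\,\frac{(e^\lambda-1)^m}{\lambda}\,G^{*m}.\tag{1}$$

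Duval (2013) and Comte, Duval and Genon-Catalot (2014) truncate this series and estimate the convolution powers. They obtain adaptive density estimators for small $\Delta$. The same threshold appears in Buchmann and Grübel (2003), whose central limit theorem for positive jumps carries an exponential weight unless $\lambda<\log2$.

Fourier methods do not need $\lambda$ to be small. For density estimation, see van Es *et al.* (2007), Coca (2018b) and Duval and Kappus (2019). For the distribution function, Donsker theorems are due to Nickl and Reiß (2012) and Coca (2018a). The latter assumes a logarithmic moment, a logarithmic modulus of continuity for the continuous part, and atoms on a lattice. Information bounds for linear functionals are given by Trabs (2015). These upper bounds concern particular losses and hold under conditions on $F$. They might suggest that $\log2$ is only a defect of the series (1).

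We ask instead how much of the ordinary theory of sampling survives compounding. For a class $\Psi$ of functions, write

$$\|\mu\|_\Psi=\sup_{\psi\in\Psi}\Big|\int\psi\,d\mu\Big|.$$

Such losses include the error on one functional, the Kolmogorov distance, uniform deviations over classes of sets, and the $L^2$-error at a given frequency cutoff. When the jumps are observed, the minimax risk over $\mathcal P$ is of the order of the Rademacher complexity of $\Psi$. Moreover, the empirical measure attains this order for every $\Psi$. We determine what becomes of these two facts.

The first holds for every $\lambda$ (Theorem 3.1). For each countable, uniformly bounded class $\Psi$, the empirical measure of a suitably selected subsample of the increments attains the Rademacher rate. The bound is nonasymptotic, assumes nothing on $F$, and has constants independent of $d$. Only an upper bound on $\lambda$ has to be known.

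The second holds, for fixed and known $\lambda$, if and only if $\lambda<\log2$ (Theorem 4.2). At $\lambda=\log2$, the best estimator that does not depend on the loss is off by a factor of order $\log\log n$. Above $\log 2$ the factor is polynomial in $n$. The cause is a rigidity property (Theorem 4.1): an estimator that is uniformly accurate for each bounded function must, when the jumps are Cauchy, reproduce the leading coefficients of (1). We know of no earlier result of either kind.

Several tools are borrowed. The proof of Theorem 3.1 combines the Wiener–Hopf factorization (see Feller, 1971) with the identity behind the recursion of Panjer (1981), which Buchmann and Grübel (2003) inverted for positive integer jumps. Minimum distance estimation of Lévy processes was used by Neumann and Reiß (2009). Our lower bounds use standard random-sign priors and jump laws concentrated near a random set, a device related to Devroye and Györfi (1990).

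Section 2 contains the direct benchmark and an inversion inequality. Section 3 treats a given loss and Section 4 treats all losses at once. Examples are in Section 5 and remarks in Section 6. Proofs are in Section 7, and the classical inequalities they use are listed in Section 8.

## 2. Preliminary results

The letter $C$ denotes absolute constants, and $\delta$ is the Dirac mass at $0$. We write $\|\mu\|_{TV}=|\mu|(\mathbb R^d)$ and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. An estimator is a finite signed measure depending measurably on the observations.

Set $\exp(\mu)=\sum_{m\ge0}\mu^{*m}/m!$ and, for a finite positive measure $\nu$, let $P_\nu=e^{-\nu(\mathbb R^d)}\exp(\nu)$. An increment has law

$$P=P_{\lambda F}=(1-p)\delta+pG,\qquad \lambda e^{-\lambda}\le p\le1-e^{-\lambda}\le\lambda .$$

Since jumps may cancel, $p$ can depend on $F$. The gaps $S_i-S_{i-1}$, with $S_0=0$, are i.i.d. geometric with parameter $p$. The lists of jumps that make up $Z_1,\dots,Z_n$ are i.i.d. and independent of the gaps. We put

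$$G_n=\frac1n\sum_{i=1}^n\delta_{Z_i},\qquad \hat p=\frac n{S_n},\qquad \hat P=(1-\hat p)\delta+\hat pG_n .$$

A *test class* is a countable family $\Psi$ of real Borel functions with $0<b<\infty$, where $b=\sup_{\psi\in\Psi}\sup_x|\psi(x)|$. With independent symmetric signs $\varepsilon_i$, its Rademacher complexity is

$$r_n=r_n(\Psi)=\sup_{x_1,\dots,x_n\in\mathbb R^d}\mathbb E\Big\|\frac1n\sum_{i=1}^n\varepsilon_i\delta_{x_i}\Big\|_\Psi .$$

Taking all $x_i$ equal, and using Jensen's inequality for the second assertion, we have

$$\frac b{\sqrt{3n}}\le r_n\le b,\qquad r_k\le\frac nk\,r_n\quad(k\le n).\tag{2}$$

Fix a point $x_0\neq0$. A test class is *normalized* if all its functions vanish at $0$ and at $x_0$. Replacing each $\psi$ by $(\psi-\psi(x_0))1_{\{x\ne0\}}$ does not change the distance between two elements of $\mathcal P$. Normalization is therefore only a convention.

The following benchmark is standard.

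**Proposition 2.1.** *Let $\Psi$ be a normalized test class. If $n$ independent jumps are observed, the minimax risk over $\mathcal P$ for the loss $\|\cdot\|_\Psi$ is at least $r_n/8$. The empirical measure has risk at most $2r_n$.*

To pass from increments to jumps, let $\Psi'$ be $\Psi$ together with the constant function $b$. By (2), $r_n(\Psi')\le3r_n$. Let $\sigma$ be the uniform law on the unit sphere. For $z\in\mathbb R^d$, define the seminorm

$$M_z(\mu)=\int\ \sup_{\psi\in\Psi',\,s\in\mathbb R}\Big|\int\psi(x+z)1_{\{\theta\cdot x>s\}}\,\mu(dx)\Big|\ \sigma(d\theta).$$

The supremum may be restricted to rational $s$, so it is measurable. Directly from the definition,

$$\|\mu*\delta_z\|_{\Psi}\le M_z(\mu)\le b\|\mu\|_{TV},\qquad M_z(\mu*\mu')\le\int M_{z+y}(\mu)\,|\mu'|(dy).\tag{3}$$

**Proposition 2.2.** *Let $\nu_0,\nu_1$ be finite positive measures on $\mathbb R^d\setminus\{0\}$, with masses $\lambda_0,\lambda_1$. For every test class,*

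$$\|\nu_1-\nu_0\|_{\Psi'}\le2e^{\lambda_1}\int M_z(P_{\nu_1}-P_{\nu_0})\ \exp(2\nu_0+\nu_1)(dz).\tag{4}$$

This inequality replaces the series (1). It requires neither small masses nor moments.

## 3. Estimation of $F$ for a given loss

Assume that $\lambda\le L$ with $L$ known, and put $\kappa=2e^L$. With high probability, at least $n/\kappa$ of the $Z_i$ consist of a single jump. We do not try to identify them. We look for any subsample of at least that size whose compound law fits the data.

Let $\mathcal J$ be the family of sets $J\subset\{1,\dots,n\}$ with $|J|\ge n/\kappa$, and let $F_J=|J|^{-1}\sum_{i\in J}\delta_{Z_i}$. Define the data-driven seminorm

$$\mathcal M(\mu)=\max_{J,J'\in\mathcal J}\int M_z(\mu)\,P_{L(2F_J+F_{J'})}(dz),$$

and set

$$(\hat\lambda,\hat J)\in\mathop{\rm argmin}_{(l,J)\in[0,L]\times\mathcal J}\mathcal M(P_{lF_J}-\hat P),\qquad \hat F_\Psi=F_{\hat J}.\tag{5}$$

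The criterion is continuous in $l$ and $\mathcal J$ is finite, so a measurable minimizer exists.

**Theorem 3.1.** *Let $\Psi$ be a test class and $0<\lambda\le L$. For all $d,n\ge1$, all $F\in\mathcal P$ and all $q\ge1$,*

$$\Big(\mathbb E\|\hat F_\Psi-F\|_\Psi^q\Big)^{1/q}\le C(1+L)e^{5L}\Big(r_n+b\sqrt{q/n}\Big).\tag{6}$$

*If $\Psi$ is normalized, every estimator $\hat F$, even one that uses $\lambda$, satisfies*

$$\sup_{F\in\mathcal P}\mathbb E\|\hat F-F\|_\Psi\ge\frac{e^{-\lambda}}{12}\,r_n.\tag{7}$$

By (2), the right side of (6) with $q=1$ is of order $r_n$. Hence decompounding and direct observation have the same minimax risk, up to factors that depend only on $L$.

## 4. Estimation of $F$ for all losses at once

In this section $\lambda$ is fixed and known. Unlike the empirical measure, the estimator (5) depends on $\Psi$. The cost of removing this dependence is

$$\Lambda_n(\lambda)=\inf_{\hat F}\ \sup_\Psi\ \sup_{F\in\mathcal P}\frac{\mathbb E\|\hat F-F\|_\Psi}{r_n(\Psi)},$$

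where $\Psi$ ranges over normalized test classes. By Theorem 3.1, the denominator is the minimax risk for $\Psi$, up to constants depending only on $\lambda$. For direct observations the corresponding quantity is at most $2$.

Our upper bound comes from a convolution power estimator. Let $\bar p=\min(\hat p,1-e^{-\lambda})$ and

$$\tilde F_K=\delta-\frac1\lambda\sum_{k=1}^K\frac{\bar p^{\,k}}k(\delta-G_n)^{*k}.$$

**Proposition 4.1.** *There is an absolute constant $\rho\in(0,1)$ with the following property. Let $0<\lambda\le1$, $n\ge2$, $K=\lceil\log n/\log(1/\rho)\rceil$ and $\vartheta=2(1-e^{-\lambda})$. For every test class and every $F\in\mathcal P$,*

$$\mathbb E\|\tilde F_K-F\|_\Psi\le\frac{Cr_n}\lambda\sum_{k=1}^K\frac1k\sum_{j=0}^{k-1}\vartheta^j\rho^{k-1-j}.\tag{8}$$

Next we show that convolution powers cannot be avoided. Let $F_0$ be the standard Cauchy law on $\mathbb R^d$, with characteristic function $e^{-|u|}$. Let $\mathcal C$ be the set of finite mixtures of translates and dilates of $F_0$. All these laws have smooth densities. For an estimator $\hat F$, put

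$$\omega(\hat F)=\sup_{F\in\mathcal C}\ \sup_\psi\ \mathbb E\Big|\int\psi\,d(\hat F-F)\Big|,$$

where $\psi$ ranges over the Borel functions with values in $[-1,1]$ that vanish at $0$ and $x_0$. Both suprema are outside the expectation. For the empirical measure of $n$ jumps, this quantity is at most $n^{-1/2}$.

Write $Z_A=\sum_{i\in A}Z_i$ and $\Sigma_m=\{Z_A:A\subset\{1,\dots,n\},\ |A|=m\}$.

**Theorem 4.1.** *For all $\lambda>0$, all $n,m\ge1$ and every estimator $\hat F$,*

$$\mathbb E_{F_0}\left|\hat F(\Sigma_m)-\frac{(-1)^{m+1}}m\,\frac{(e^\lambda-1)^m}\lambda\right|\le2(2e^\lambda-1)^m\,\omega(\hat F).\tag{9}$$

So an estimator with small $\omega$ must give the $m$-fold sums of the data approximately the mass prescribed by (1). The case $m=2$ shows that $\omega(\hat F)$ cannot tend to zero for nonnegative estimators, for any fixed $\lambda>0$.

The coefficients of (1) are absolutely summable exactly when $\lambda<\log2$. This leads to our main result.

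**Theorem 4.2.** *Fix $d\geq 1$ and $\lambda>0$, and let $n\to\infty$. The implied constants below depend only on $\lambda$.*

1. *If $\lambda<\log2$, then $\Lambda_n(\lambda)\asymp1$.*
2. *If $\lambda=\log2$, then $\Lambda_n(\lambda)\asymp\log\log n$.*
3. *If $\lambda>\log2$, then*
$$\frac{n^{\gamma(\lambda)}}{\log n}\lesssim\Lambda_n(\lambda)\le\sqrt{3n},\qquad\gamma(\lambda)=\frac{\log(e^\lambda-1)}{2\log(2e^\lambda-1)}>0.$$
*If moreover $\lambda\le1$, then $\Lambda_n(\lambda)\lesssim n^{C(\lambda-\log2)}$.*

*The lower bounds in 2 and 3 remain true when $F$ is restricted to $\mathcal C$.*

The bound $\sqrt{3n}$ is achieved by ignoring the data. The exponent $\gamma(\lambda)$ tends to this trivial value $1/2$ as $\lambda\to\infty$.

## 5. Examples

We apply (6) to three kinds of loss. Here $C_L$ depends only on $L$.

(1) *Vapnik–Chervonenkis classes.* For the indicators of a countable class $\mathcal A$ of Borel sets with VC dimension $v\ge1$, one has $r_n\le C\sqrt{v/n}$ (Boucheron *et al.*, 2013, Chapter 13). Markov's inequality gives, for all $F\in\mathcal P$ and $q\ge1$,

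$$\mathbb P\Big(\sup_{A\in\mathcal A}|\hat F_\Psi(A)-F(A)|>C_L\sqrt{(v+q)/n}\Big)\le e^{-q}.$$

For half-lines this is an inequality of Dvoretzky–Kiefer–Wolfowitz type.

(2) *Large alphabets.* Take the $\pm1$-valued functions on a given set of $k$ points, extended by zero. Then $r_n\le\sqrt{k/n}$. Any jump law on this set is therefore estimated in total variation with risk at most $C_L\sqrt{k/n}$, whatever the additive relations between the points.

(3) *Densities.* Let $d=1$ and let $F$ have a density $f\in L^2$. Take for $\Psi$ a countable dense subset of the unit ball of real $L^2$ functions with spectrum in $[-\pi\ell,\pi\ell]$. Then $b=\sqrt\ell$ and $r_n\le\sqrt{\ell/n}$. Let $f_\ell$ and $\hat f_\ell$ be obtained from $F$ and $\hat F_\Psi$ by cutting their Fourier transforms at $\pi\ell$. With $q=2$,

$$\mathbb E\|\hat f_\ell-f\|_{L^2}^2\le\|f-f_\ell\|_{L^2}^2+C_L\frac\ell n .$$

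Up to the constant, this is Proposition 4.2 of Comte, Duval and Genon-Catalot (2014), without the remainder $\Delta^{2K+2}$ and without a smallness condition on $c\Delta$.

## 6. Concluding remarks

At any fixed sampling interval, the increments are as useful as the jumps, up to a constant, for each of the losses considered here. They provide a substitute for the empirical measure only when $c\Delta<\log2$.

Three questions remain open. We have not found the exact exponent of $\Lambda_n(\lambda)$ for $\lambda>\log2$. The constant in (6) has not been optimized. Finally, (5) involves a search over subsamples, and we do not know whether an efficient algorithm has the same guarantee.

## 7. Appendix: Proofs

### 7.1. Proof of Proposition 2.1 and of (7)

The upper bound in Proposition 2.1 is (A1) of Section 8.

For the lower bounds, fix $N\ge n$ and nonzero points $x_1,\dots,x_N$. Excluding $0$ does not change $r_N$, since $0$ can be replaced by $x_0$. Draw signs $\varepsilon_j$, and put $y_j=x_j$ if $\varepsilon_j=1$ and $y_j=x_0$ otherwise. The law $F_\varepsilon=N^{-1}\sum_j\delta_{y_j}$ satisfies

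$$\int\psi\,dF_\varepsilon=\frac1{2N}\sum_j(1+\varepsilon_j)\psi(x_j),\qquad\psi\in\Psi.$$

Generate each jump by drawing a uniform label $j$ and taking $y_j$. Let $T$ be the set of labels used during the observation period.

Changing signs outside $T$ changes neither $T$ nor the data. Hence, given the Poisson clock, the labels, $T$ and the signs in $T$, the other signs are independent and symmetric. For a symmetric $Y$ and a fixed $\mu$ we have $\mathbb E\|\mu-Y\|_\Psi\ge\mathbb E\|Y\|_\Psi$. With fresh signs $\varepsilon_j'$, the Bayes risk is therefore at least

$$\frac1{2N}\mathbb E\Big\|\sum_{j\notin T}\varepsilon'_j\delta_{x_j}\Big\|_\Psi\ge\frac1{2N}\mathbb E\Big\|\sum_j\mathbb P(j\notin T)\,\varepsilon'_j\delta_{x_j}\Big\|_\Psi,$$

by Jensen's inequality. Suppose that $\mathbb P(j\in T)\le1/2$ for all $j$. Then (A3), a supremum over the $x_j$, and (2) bound the minimax risk below by $r_N/4\ge nr_n/(4N)$.

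For direct observations, take $N=2n$. For increments, Wald's identity gives

$$\mathbb P(j\in T)\le\frac\lambda N\,\mathbb ES_n\le\frac{ne^\lambda}N,$$

and we take $N=\lceil2ne^\lambda\rceil\le3ne^\lambda$. □

### 7.2. Proof of Proposition 2.2

Put $h=\nu_1-\nu_0$ and $D=P_{\nu_1}-P_{\nu_0}$. By Fubini's theorem, $\nu_0+\nu_1$ gives no mass to $\theta^\perp$ for $\sigma$-almost every $\theta$. Fix such a $\theta$. In this proof, $\mu^+$ and $\mu^-$ denote the restrictions of $\mu$ to $\{\theta\cdot x>0\}$ and $\{\theta\cdot x<0\}$.

*Step 1: separation of the half-spaces.* We have

$$e^{\lambda_1}D*\exp(-\nu_0^+-\nu_1^-)=\exp(h^+)-e^{\lambda_1-\lambda_0}\exp(-h^-).$$

The last measure is carried by $\{\theta\cdot x\le0\}$. Therefore

$$v:=\exp(h^+)-\delta=e^{\lambda_1}\big[D*\exp(-\nu_0^+-\nu_1^-)\big]^+.\tag{10}$$

*Step 2: inversion on a half-space.* For $\mu$ carried by $\{\theta\cdot x\ge0\}$, write $\partial\mu=(\theta\cdot x)\mu$ and $\mu_t=e^{-t\theta\cdot x}\mu$. The map $\mu\mapsto\mu_t$ respects convolution, so $\delta+v_t=\exp((h^+)_t)$. For $t>0$, both sides are differentiable in total variation. Differentiating, convolving with $\exp(-(h^+)_t)$ and removing the weight, we get

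$$\partial h^+=(\partial v)*\exp(-h^+).$$

Consequently, for bounded Borel $\psi$,

$$\int\psi\,dh^+=\iint\psi(y+z)\,\frac{\theta\cdot y}{\theta\cdot y+\theta\cdot z}\ v(dy)\exp(-h^+)(dz).\tag{11}$$

Indeed, this is immediate when $\psi$ vanishes outside a strip $\{1/k\le\theta\cdot x\le k\}$. The general case follows by dominated convergence, because the fraction lies in $[0,1]$.

*Step 3: conclusion.* Insert (10) in (11), writing $y=x+w$ with $x$ integrated against $D$. For fixed $w$ and $z$, the weight

$$\frac{\theta\cdot(x+w)}{\theta\cdot(x+w)+\theta\cdot z}\,1_{\{\theta\cdot(x+w)>0\}}$$

is a nondecreasing, left-continuous function of $\theta\cdot x$, with limits $0$ and $1$. It is thus a probability mixture of the indicators $1_{\{\theta\cdot x>s\}}$.

Let $M_{z,\theta}$ denote the supremum in the definition of $M_z$. For $\psi\in\Psi'$ we obtain

$$\Big|\int\psi\,dh^+\Big|\le e^{\lambda_1}\iint M_{w+z,\theta}(D)\,\exp(\nu_0^++\nu_1^-)(dw)\,\exp(\nu_0^++\nu_1^+)(dz).$$

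The convolution of these two measures is $\exp(2\nu_0^++\nu_1)\le\exp(2\nu_0+\nu_1)$. Finally, $\sigma\{\theta:\theta\cdot x>0\}=1/2$ for $x\ne0$, so $\int\psi\,dh$ is twice the $\sigma$-average of $\int\psi\,dh^+$. This proves (4). □

### 7.3. Proof of Theorem 3.1

It remains to prove (6). We begin with three lemmas.

**Lemma 7.1.** *If $Q_k$ is the empirical measure of $k$ i.i.d. variables with law $Q$, then $\mathbb EM_z(Q_k-Q)\le12r_k$ for every $z$.*

*Proof.* Fix $\theta$ and symmetrize by (A1). Condition on the sample $(Y_i)$ and order it by decreasing $\theta\cdot Y_i$. The sums $\sum_i\varepsilon_i1_{\{\theta\cdot Y_i>s\}}\delta_{Y_i+z}$ are then partial sums of $\sum_i\varepsilon_i\delta_{Y_i+z}$. By (A2), the resulting bound is $4r_k(\Psi')\le12r_k$. Integrate over $\theta$. □

**Lemma 7.2.** *Let $Z_1,\dots,Z_n$ be independent, not necessarily identically distributed. Let $\mu=\mu(Z_1,\dots,Z_n)$ be a signed measure that changes by at most $\beta$ in total variation when one argument changes. Assume that $\mathbb EM_z(\mu)\le\alpha$ for all $z$. Then, for all $z$, all indices $i_1,\dots,i_m$ and all $q\ge1$,*

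$$\big\|M_{z+Z_{i_1}+\dots+Z_{i_m}}(\mu)\big\|_q\le\alpha+mb\beta+Cb\beta\sqrt{nq},\tag{12}$$

*and the last term may be omitted when $q=1$. Moreover,*

$$\|\mathcal M(\mu)\|_q\le C\big(\alpha+(1+L)b\beta\sqrt{nq}\big).\tag{13}$$

*Proof.* For $m=0$, (12) follows from (3) and (A4). In general, let $\mu'$ be obtained by replacing the variables with indices in $\{i_1,\dots,i_m\}$ by independent copies. Then $\mu'$ has the law of $\mu$ and is independent of $Y=z+Z_{i_1}+\dots+Z_{i_m}$. Since $M_Y(\mu)\le M_Y(\mu')+mb\beta$, conditioning on $Y$ gives (12).

Each measure $P_{L(2F_J+F_{J'})}$ equals $\sum_m\pi_mQ^{*m}$, where $(\pi_m)$ is the Poisson law with mean $3L$ and $Q$ is a probability measure with $Q\le\kappa G_n$. Put $q_m=q+m\log\kappa$, so that $\kappa^{m/q_m}\le e$. By Jensen's inequality,

$$\int M_z(\mu)\,Q^{*m}(dz)\le e\Big(\int M_z(\mu)^{q_m}\,G_n^{*m}(dz)\Big)^{1/q_m}.$$

The right side does not depend on $J,J'$. Its $L^q$-norm is at most its $L^{q_m}$-norm, which by (12) is at most $e(\alpha+mb\beta+Cb\beta\sqrt{nq_m})$. To obtain (13), sum against $\pi_m$ and use

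$$\sum_m\pi_mm=3L,\qquad\sum_m\pi_m\sqrt{q_m}\le\sqrt{q+3L\log\kappa}\le2(1+L)\sqrt q.\qquad\square$$

**Lemma 7.3.** *For $q\ge1$, $\big\|\min(1,|\hat p/p-1|)\big\|_q\le C\sqrt{q/n}$.*

*Proof.* The variable $pS_1$ has mean $1$ and satisfies $\mathbb P(pS_1>x)\le e^{1-x}$. By (A5), $\min(1,|pS_n/n-1|)$ has $L^q$-norm at most $C\sqrt{q/n}$. Now use $\min(1,|1/x-1|)\le2\min(1,|x-1|)$ for $x>0$. □

*Proof of (6).* Let $I$ be the set of indices $i$ for which $Z_i$ consists of exactly one jump. Each index belongs to $I$, independently, with probability $\lambda e^{-\lambda}/p\ge e^{-L}$. Given $I$, the $Z_i$ are independent, and those with $i\in I$ have law $F$. By (A6), the event $\Omega=\{I\in\mathcal J\}$ satisfies $\mathbb P(\Omega^c)\le\exp(-ne^{-L}/8)$.

On $\Omega$, apply (4) to $\nu_0=\lambda F_I$ and $\nu_1=\hat\lambda F_{\hat J}$. We have $\exp(2\nu_0+\nu_1)\le e^{3L}P_{L(2F_I+F_{\hat J})}$, and $(\lambda,I)$ is a competitor in (5). Hence

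$$\|\nu_1-\nu_0\|_{\Psi'}\le2e^{4L}\mathcal M(P_{\nu_1}-P_{\nu_0})\le4e^{4L}\mathcal M(P_{\lambda F_I}-\hat P).$$

Since $\Psi'$ contains the constant $b$, the left side bounds $b|\hat\lambda-\lambda|$. It follows that $\lambda\|F_{\hat J}-F_I\|_\Psi\le2\|\nu_1-\nu_0\|_{\Psi'}$. Also,

$$\hat P-P=p(G_n-G)+(\hat p-p)(G_n-\delta).\tag{14}$$

Using $p\le\lambda$ and the fact that the loss never exceeds $2b$, we arrive at

$$\begin{aligned}\|\hat F_\Psi-F\|_\Psi\le{}&2b1_{\Omega^c}+1_\Omega\|F_I-F\|_\Psi\\&+8e^{4L}\Big[2b\min(1,|\hat p/p-1|)+\mathcal M(G_n-G)+\frac{1_\Omega}\lambda\mathcal M(P_{\lambda F_I}-P)\Big].\end{aligned}$$

Put $\bar r=r_n+b\sqrt{q/n}$. We bound the $L^q$-norms of the five terms.

- The first is at most $Ce^{L/2}\bar r$, because $e^{-x}\le x^{-1/2}$.
- The second is at most $C\kappa\bar r$, by (A1), (A4) and (2), applied given $I$.
- The first term in the bracket is at most $C\bar r$, by Lemma 7.3.
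- The next is at most $C(1+L)\bar r$, by (13) with $\alpha=12r_n$ and $\beta=2/n$.

For the last term, condition on $I$, with $k=|I|\ge n/\kappa$. Any two probability measures $F',F''$ satisfy

$$P_{\lambda F'}-P_{\lambda F''}=\lambda(F'-F'')*\int_0^1P_{\lambda sF'}*P_{\lambda(1-s)F''}\,ds .$$

So $\mu=P_{\lambda F_I}-P$ has differences bounded by $\beta=2\lambda/k\le2\lambda\kappa/n$.

Now take $F'=F_I$ and $F''=F$. The integral is a mixture of Dirac masses at points $y+Z_{i_1}+\dots+Z_{i_m}$. Given $I$, the mixing law is deterministic, and under it $m$ has mean at most $L$. By (3), Lemma 7.1, and (12) applied to $F_I-F$ with $q=1$,

$$\mathbb E[M_z(\mu)\mid I]\le\lambda(12r_k+2Lb/k)\le C\lambda\kappa(1+L)\bar r .$$

By (13), the last term in the bracket has norm at most $C\kappa(1+L)\bar r$. Adding the five bounds gives (6). □

### 7.4. Proof of Proposition 4.1

Let $u(\zeta)=1-e^{\lambda(\zeta-1)}$. For $0\le\lambda\le1$ and $|\zeta|\le1$,

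$$\mathrm{Re}\,e^{-\lambda(\zeta-1)}\ge\cos1>1/2,$$

which implies $|u(\zeta)|<1$. By compactness, there are absolute constants $R>1$ and $\rho\in(0,1)$ such that $|u(\zeta)|\le\rho$ for $|\zeta|\le R$ and $0\le\lambda\le1$. On that disc, $\lambda(\zeta-1)=-\sum_{k\ge1}u(\zeta)^k/k$.

By Cauchy's estimates, the moduli of the Taylor coefficients of $u^k$ sum to at most $C\rho^k$. We may thus substitute $F$ for $\zeta$. With $U=\delta-P$, this gives

$$\|U^{*k}\|_{TV}\le C\rho^k,\qquad F=\delta-\frac1\lambda\sum_{k\ge1}\frac{U^{*k}}k .$$

The terms with $k>K$ contribute at most $Cb/(\lambda n)\le Cr_n/\lambda$ to the loss.

Let $\bar U=\bar p(\delta-G_n)$. As in (14), $U-\bar U=p(G_n-G)+(\bar p-p)(G_n-\delta)$. Moreover,

$$U^{*k}-\bar U^{*k}=\sum_{j=0}^{k-1}(U-\bar U)*\bar U^{*j}*U^{*(k-1-j)},\qquad|\bar U^{*j}|\le\vartheta^j\Big(\frac{\delta+G_n}2\Big)^{*j}.$$

Lemma 7.3 gives $\mathbb E|\bar p-p|\le C/\sqrt n$. By (3), Lemma 7.1 and (12), the expected $\Psi$-norm of the $j$-th summand is at most

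$$C\vartheta^j\rho^{k-1-j}\Big(r_n+\frac{jb}n+\frac b{\sqrt n}\Big).$$

Since $j\le K\le C\sqrt n$, the parenthesis is at most $Cr_n$ by (2). Summation gives (8). □

### 7.5. Proof of Theorem 4.1

Put $a=e^\lambda-1$ and $t_0=1/(2e^\lambda-1)$. Write $\omega=\omega(\hat F)$, which we may assume finite. Fix $t\in\mathbb C$ with $|t|=t_0$. All jump laws in this proof have densities, so the nonzero increments are almost surely those that contain a jump.

*Step 1: a multiplicative mark.* The law $F_0^{*m}$ has density

$$f_m(x)=C_d\,\frac{m}{(m^2+|x|^2)^{(d+1)/2}}\le mf_1(x).$$

A nonzero increment contains $\lambda e^\lambda/a$ jumps on average. Under $F_0$, the law $G^{*k}$ therefore has a continuous density $g_k\le k(\lambda e^\lambda/a)f_1$. Define

$$\chi=\frac1{\lambda f_1}\sum_{k\ge1}\frac{(-1)^{k+1}}k(at)^kg_k .$$

This function is continuous, and $|\chi|\le e^\lambda t_0/(1-at_0)=1$. By construction,

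$$\exp(\lambda\chi F_0)=\delta+atG,\qquad\int\chi\,dF_0=\frac{\log(1+at)}\lambda .$$

Let $\zeta_i$ be the product of $\chi(\xi)$ over the jumps $\xi$ that make up $Z_i$. Under $F_0$, the measure $\mathbb E[\zeta_i1_{\{Z_i\in\,\cdot\,\}}]$ equals $(\exp(\lambda\chi F_0)-\delta)/a=tG$. Hence $\mathbb E[\zeta_i\mid Z_i]=t$, and by independence,

$$\mathbb E_{F_0}\Big[\prod_{i\in A}\zeta_i\ \Big|\ \text{data}\Big]=t^{|A|}.\tag{15}$$

*Step 2: a test function that reads the marks.* We prove that

$$\mathbb E_{F_0}\Big|\sum_{A\ne\emptyset}\hat F(\{Z_A\})\prod_{i\in A}\zeta_i-\int\chi\,dF_0\Big|\le2\omega .\tag{16}$$

Fix $N\ge1$ and $\tau\in(0,1)$. Let $V_j,V_j'$, $j\le N$, be independent with law $F_0$. Put $s_j=(1-\tau)V_j$ and $y_j=s_j+\tau V_j'$. By stability, the $y_j$ are i.i.d. with law $F_0$. For nonempty $B\subset\{1,\dots,N\}$, write $s_B=\sum_{j\in B}s_j$ and $y_B=\sum_{j\in B}y_j$.

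Let $F\in\mathcal C$ be the uniform mixture of the Cauchy laws with centres $s_j$ and scale $\tau$. Set $\psi(x)=\prod_{j\in B}\chi(s_j)$ if $x\notin\{0,x_0\}$ and $B$ is the only nonempty set with $|x-s_B|\le\sqrt\tau$. Set $\psi(x)=0$ otherwise. Both $F$ and $\psi$ depend only on $(s_j)$.

Generate the jumps from independent uniform labels in $\{1,\dots,N\}$. The first use of label $j$ produces the jump $y_j$. Later uses produce fresh draws from the $j$-th component of $F$. Given $(s_j)$, the jumps are i.i.d. with law $F$. Applying the definition of $\omega$ to the real and imaginary parts of $\psi$, we get

$$\mathbb E\Big|\int\psi\,d\hat F-\int\psi\,dF\Big|\le2\omega .\tag{17}$$

Let $E_N$ be the event that the jumps up to time $S_n\Delta$ have distinct labels. It depends only on the Poisson clock and the labels. On $E_N$, the estimator is a fixed function of the clock, the labels and $(y_j)$. The joint law of these variables does not depend on $\tau$.

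Now let $\tau\to0$. We have $\max_j|s_j-y_j|=O_{\mathbb P}(\tau)$, and the $y_B$ are almost surely distinct and different from $0$ and $x_0$. So, with probability tending to one, the balls of radius $\sqrt\tau$ around the $s_B$ are disjoint and avoid $0$ and $x_0$. Each then contains its $y_B$ and lies within distance $2\sqrt\tau$ of it.

Since $\hat F$ is finite, $|\hat F|\{x:0<|x-y_B|\le2\sqrt\tau\}\to0$ in probability on $E_N$. Also, the $j$-th component of $F$ gives mass tending to one to the ball around $s_j$. By continuity of $\chi$ and Fatou's lemma for convergence in law, (17) yields

$$\mathbb E\Big[1_{E_N}\Big|\sum_{B\ne\emptyset}\hat F(\{y_B\})\prod_{j\in B}\chi(y_j)-\frac1N\sum_j\chi(y_j)\Big|\Big]\le2\omega .\tag{18}$$

Condition on a clock and labels for which $E_N$ holds. Then $Z_i=y_{B_i}$ for disjoint nonempty blocks $B_1,\dots,B_n$. If $B$ is not a union of blocks, the indicator vectors of $B,B_1,\dots,B_n$ are linearly independent. In that case $(y_B,Z_1,\dots,Z_n)$ has a Lebesgue density. For given data, $\hat F$ has at most countably many atoms, so Fubini's theorem gives $\hat F(\{y_B\})=0$ almost surely.

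The sum over $B$ in (18) therefore reduces to the sum over $A$ in (16). Replacing $N^{-1}\sum_j\chi(y_j)$ by $\int\chi\,dF_0$ costs at most $N^{-1/2}$. Given the clock and $E_N$, the jumps are i.i.d. with law $F_0$. Finally, $\mathbb P(E_N\mid\text{clock})$ increases to $1$ as $N\to\infty$. Monotone convergence gives (16).

*Step 3: the coefficients.* Under $F_0$, the sums $Z_A$ are almost surely distinct. Condition on the data in (16), and use (15) and Jensen's inequality:

$$\mathbb E_{F_0}\Big|\sum_{m=1}^n\hat F(\Sigma_m)\,t^m-\frac{\log(1+at)}\lambda\Big|\le2\omega,\qquad|t|=t_0 .$$

As $at_0<1$, Cauchy's formula on the circle $|t|=t_0$ gives (9). □

### 7.6. Proof of Theorem 4.2

*Upper bounds.* By (2), the estimator $0$ gives $\Lambda_n\le\sqrt{3n}$. For $\lambda\le1$ we use (8).

- If $\lambda<\log2$, then $\vartheta<1$ and the double sum is bounded.
- If $\lambda=\log2$, then $\vartheta=1$ and the double sum is $O(\log K)=O(\log\log n)$.
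- If $\log2<\lambda\le1$, the double sum is $O(\vartheta^K)$, and $\log\vartheta\le1-2e^{-\lambda}\le\lambda-\log2$.

*Lower bounds.* In case 1, use (7).

Let $\lambda\ge\log2$. Suppose that $\mathbb E\|\hat F-F\|_\Psi\le\Lambda r_n(\Psi)$ for all normalized test classes and all $F\in\mathcal C$. Classes consisting of one function give $\omega(\hat F)\le\Lambda/\sqrt n$.

Next let $E=\mathbb R^d\setminus\{0,x_0\}$. Consider the functions $(1_A-1_{A^c})1_E$, with $A$ in a countable algebra generating the Borel sets. For this class, $\|\mu\|_\Psi=|\mu|(E)$ and $r_n\le1$. Hence $\mathbb E_{F_0}|\hat F|(E)\le\Lambda+1$.

Under $F_0$, the sets $\Sigma_m$ are almost surely disjoint subsets of $E$. So (9) gives, for every $k$,

$$\Lambda+1\ge\sum_{m=1}^k\mathbb E_{F_0}|\hat F(\Sigma_m)|\ge\sum_{m=1}^k\frac{(e^\lambda-1)^m}{m\lambda}-\frac{2\Lambda}{\sqrt n}\sum_{m=1}^k(2e^\lambda-1)^m .$$

Take $k=\lfloor\log n/(2\log(2e^\lambda-1))\rfloor$. Since $2e^\lambda-1\ge3$, the last sum is at most $\frac32\sqrt n$. Therefore

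$$4\Lambda+1\ge\sum_{m=1}^k\frac{(e^\lambda-1)^m}{m\lambda}.$$

For $\lambda=\log2$, the right side is of order $\log\log n$. For $\lambda>\log2$, its last term is of order $n^{\gamma(\lambda)}/\log n$. □

## 8. Appendix

The following inequalities are classical; see Ledoux and Talagrand (1991) and Boucheron *et al.* (2013). In (A2) and (A3), the $v_i$ are fixed vectors in a seminormed space.

**(A1)** *Symmetrization.* If $Q_k$ is the empirical measure of i.i.d. $Y_1,\dots,Y_k$ with law $Q$, then $\mathbb E\|Q_k-Q\|_\Psi\le2\,\mathbb E\|k^{-1}\sum_i\varepsilon_i\delta_{Y_i}\|_\Psi$ for every test class $\Psi$.

**(A2)** *Lévy's inequality.* $\mathbb E\max_{j\le k}\|\sum_{i\le j}\varepsilon_iv_i\|\le2\,\mathbb E\|\sum_{i\le k}\varepsilon_iv_i\|$.

**(A3)** *Contraction.* For real $\alpha_i$, $\mathbb E\|\sum_i\alpha_i\varepsilon_iv_i\|\le\max_i|\alpha_i|\ \mathbb E\|\sum_i\varepsilon_iv_i\|$.

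**(A4)** *Bounded differences.* If a function $Y$ of $n$ independent variables changes by at most $\beta$ when one variable changes, then $\|Y-\mathbb EY\|_q\le C\beta\sqrt{nq}$ for $q\ge1$.

**(A5)** *Bernstein's inequality.* If the $Y_i\ge0$ are i.i.d. with mean $1$ and $\mathbb P(Y_1>x)\le e^{1-x}$, then $\mathbb P(|n^{-1}\sum_{i\le n}Y_i-1|>x)\le2e^{-nx^2/C}$ for $0\le x\le1$.

**(A6)** *Chernoff's bound.* A binomial variable $Y$ satisfies $\mathbb P(Y\le\mathbb EY/2)\le e^{-\mathbb EY/8}$.
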